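# Exact disturbance limits for data-based guarantees of set invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that makes a polytope invariant can be designed from noisy data by expressing the closed loop through a right inverse of the state data and guarding against all admissible disturbance sequences. We determine the largest disturbance that this approach can tolerate. Let the state and disturbance sets be symmetric polytopes in $\mathbb R^n$, let $\varepsilon$ be the size of the second in the norm of the first, and let the experiment stay in the state set. The linear program of Bisoffi, De Persis and Tesi is feasible for some plant and experiment if and only if $\varepsilon\le 1/(1+n)$. For the least conservative program of this kind, the exact limit is $1/(1+\Lambda)$, where $\Lambda$ is the absolute projection constant of the dual norm. With polynomially many facets, this limit is $n^{-1/2}$ up to a logarithmic factor, and it applies even when the data determine the plant. For a box, letting the vertices choose among $2^{0.99n}$ right inverses gains only a constant factor.

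## 1. INTRODUCTION

Direct data-driven control replaces the model in a design condition by measured trajectories. A widely used device is the closed-loop parametrization of De Persis and Tesi (2020), whose decision variable is a right inverse $G$ of the matrix of measured states.

Bisoffi et al. (2019) brought this device to polyhedral set invariance. For noise-free data satisfying a rank condition, their linear program is equivalent to the model-based one. For noisy data, they require invariance for every disturbance sequence that respects a pointwise bound, and enforce this through a sufficient condition in which the disturbance is multiplied by the number of samples. They present that condition as preliminary because of its conservatism.

Later works keep only the disturbance sequences that are consistent with the data. This gives necessary and sufficient conditions for quadratic stabilization (van Waarde et al., 2020) and for robust invariance (Bisoffi et al., 2020); see also Dai and Sznaier (2018) and Wang and Angeli (2026). Berberich et al. (2020) observe that the parametrization becomes conservative when consistency is dropped. They leave the exact quantification of this loss, under quadratic noise bounds, to future research.

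Other known limitations concern different questions: the length of worst-case identification experiments (Dahleh et al., 1993; Poolla and Tikku, 1994), the noise tolerance of short experiments (Peregudin and Dinh, 2026), and data-based LQR programs under noise (Zeng et al., 2024).

In this paper we find how far the condition of Bisoffi et al. (2019) can be improved within their approach. We assume symmetric polytopic state and disturbance sets, and measured states that lie in $R$ times the state set. The length of the experiment, its inputs and the realized disturbance are otherwise arbitrary.

- The largest relative disturbance level is exactly $R/(R+n)$ for their program, and exactly $R/(R+\Lambda)$ for its best possible refinement (Theorem 1). Both bounds hold for all plants and are attained by a fully actuated one.
- For any data, dropping consistency costs a factor at most $1+2\Lambda_n$ in the disturbance bound, where $\Lambda_n\le\sqrt n$ is the maximal projection constant. If the realized disturbance is zero, the worst-case factor is exactly $\Lambda_n$ (Theorem 2).
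- For a box and $R=1$, a design that assigns different right inverses to different vertices needs $2^{n-O(\ln^2 n)}$ of them to tolerate a fixed disturbance level (Theorem 3).

The tools come from the geometry of normed spaces. Projection constants are known to control the gap between linear and nonlinear recovery (Mathé, 1990; Krieg et al., 2024), and a square-root loss is known for affine policies in robust optimization (Bertsimas and Goyal, 2012). To our knowledge, the limits above are new.

Section 2 formulates the problem. Section 3 derives the exact limits, and Section 4 treats piecewise parametrizations. Numerical values are in Section 5 and conclusions in Section 6.

**Notation.** A C-set is a convex compact set with the origin in its interior. A set $\mathcal A$ is symmetric if $\mathcal A=-\mathcal A$. Its vertices form $\operatorname{vert}\mathcal A$, and $\mathcal A^T$ is the set of matrices with $T$ columns, all in $\mathcal A$. The vector of ones is $\mathbf 1$, the Euclidean unit ball is $\mathbb B^n$, and $\mathbb E$ denotes expectation. The letter $C$ denotes absolute constants that may differ between occurrences.

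## 2. PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Problem statement

Consider the system
$$x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ d\in\mathcal D, \tag{1}$$
with unknown $A$ and $B$. The state and input sets are
$$\mathcal S=\{x:\mathrm Sx\le\mathbf 1\},\qquad \mathcal U=\{u:\mathrm Uu\le\mathbf 1\},$$
where $\mathrm S$ has rows $\mathrm S^{(1)},\dots,\mathrm S^{(n_s)}$. Except in Remark 2, *$\mathcal S$ and $\mathcal D$ are symmetric polyhedral C-sets*. Thus $\mathcal S$ is the unit ball of the norm $\|x\|_{\mathcal S}:=\max_i\mathrm S^{(i)}x=\|\mathrm Sx\|_\infty$.

An experiment of length $T$ produces
$$U_0=[u(0)\ \cdots\ u(T-1)],\quad X_0=[x(0)\ \cdots\ x(T-1)],\quad X_1=[x(1)\ \cdots\ x(T)].$$
With $\Theta:=\begin{bmatrix}U_0\\X_0\end{bmatrix}$, these satisfy $X_1=[B\ \ A]\Theta+D_0$ for an unknown $D_0\in\mathcal D^T$.

**Definition 1.** The *disturbance level* is $\varepsilon:=\max_{d\in\mathcal D}\|d\|_{\mathcal S}$. An experiment has *amplitude at most $R$* if $x(0),\dots,x(T)\in R\mathcal S$.

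Some bound on the amplitude is needed, since large signals can make the disturbance in the data negligible. For $R=1$, the experiment respects the state constraints.

The design looks for $G\in\mathbb R^{T\times n}$ such that
$$X_0G=I_n,\qquad U_0Gs\in\mathcal U\quad\forall s\in\operatorname{vert}\mathcal S, \tag{2}$$
and uses the gain $K=U_0G$, for which $A+BK=(X_1-D_0)G$. The set $\mathcal S$ is then robustly invariant, meaning $(A+BK)\mathcal S+\mathcal D\subseteq\mathcal S$, provided that
$$(X_1-D)Gs+w\in\mathcal S\qquad\forall s\in\operatorname{vert}\mathcal S,\ w\in\mathcal D,\ D\in\mathcal D^T. \tag{3}$$
We call (2)–(3) **program (Q)**.

Let $\delta_{ji}$ be the $n\times T$ matrix whose only nonzero column is the $j$-th, equal to $T$ times the $i$-th vertex of $\mathcal D$. Bisoffi et al. (2019, Prop. 1) ensure (3) by imposing
$$(X_1-\delta_{ji})Gs+w\in\mathcal S\qquad\forall s\in\operatorname{vert}\mathcal S,\ w\in\operatorname{vert}\mathcal D,\ \forall j,i. \tag{4}$$
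We call (2) and (4) **program (P)**. No other sufficient condition for (3), linear or not, can do better than (Q).

**Problem 1.** Given $\mathcal S$ and $R>0$, find the largest level $\varepsilon$ for which some system (1) and some experiment of amplitude at most $R$ make (P) feasible. Do the same for (Q).

### 2.2 Preliminaries on projection constants

**Definition 2.** Let $V$ be the matrix whose columns are the vertices of $\mathcal S$. Set
$$\Lambda(\mathcal S):=\min_{G:\,VG=I_n}\ \max_{s\in\operatorname{vert}\mathcal S}\|Gs\|_1 . \tag{5}$$
Let $\Lambda_n$ be the supremum of $\Lambda(\mathcal S)$ over symmetric polyhedral C-sets of $\mathbb R^n$.

The map $f\mapsto V^\top f$ embeds the dual of $(\mathbb R^n,\|\cdot\|_{\mathcal S})$ isometrically into a space with the maximum norm. The projections onto its range are the matrices $V^\top G^\top$ with $VG=I_n$, and their norm is the maximum in (5). Hence $\Lambda(\mathcal S)$ is the *absolute projection constant* of the dual space (Grünbaum, 1960). It does not depend on the coordinates.

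**Fact 1** (Kadec and Snobar, 1971). $\Lambda(\mathcal S)\le\sqrt n$.

**Fact 2** (John, 1948). After a linear change of coordinates, $n^{-1/2}\mathbb B^n\subseteq\mathcal S\subseteq\mathbb B^n$.

Let $\gamma$ be a standard Gaussian vector. Recall that $\mathbb E\max_{i\le M}a_i^\top\gamma\le\sqrt{2\ln M}\,\max_i\|a_i\|_2$. In the coordinates of Fact 2, the rows of $\mathrm S$ have Euclidean norm at most $\sqrt n$, so
$$\mathbb E\|\gamma\|_{\mathcal S}\le\sqrt{2n\ln n_s}. \tag{6}$$

## 3. EXACT LIMITS OF THE DATA-BASED DESIGN

We first remove the quantifiers over the disturbance.

**Lemma 1.** Conditions (3) and (4) are equivalent, respectively, to
$$X_1Gs+(1+\|Gs\|_1)\mathcal D\subseteq\mathcal S\qquad\forall s\in\operatorname{vert}\mathcal S, \tag{7}$$
$$X_1Gs+(1+T\|Gs\|_\infty)\mathcal D\subseteq\mathcal S\qquad\forall s\in\operatorname{vert}\mathcal S. \tag{8}$$
Moreover, for $t\ge0$, the inclusion $y+t\mathcal D\subseteq\mathcal S$ implies $t\varepsilon\le1$. The converse holds for $y=0$.

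*Proof.* Fix $g\in\mathbb R^T$. Since $\mathcal D$ is convex and symmetric, $\{Dg:D\in\mathcal D^T\}=\|g\|_1\mathcal D$, and the points $\delta_{ji}g$ have convex hull $T\|g\|_\infty\mathcal D$. Convexity of $\mathcal S$ gives (7) and (8).

If $y+t\mathcal D\subseteq\mathcal S$, then $-y+t\mathcal D\subseteq\mathcal S$ by symmetry. Averaging gives $t\mathcal D\subseteq\mathcal S$, which is equivalent to $t\varepsilon\le1$. ∎

With $h_i:=\max_{d\in\mathcal D}\mathrm S^{(i)}d$, condition (7) reads $\mathrm S^{(i)}X_1Gs+h_i(1+\|Gs\|_1)\le1$. Thus (Q) is also a linear program, with $T$ auxiliary variables per vertex.

**Theorem 1.** Fix $\mathcal S$, $\mathcal D$, $\mathcal U$ and $R>0$.

(a) Some system (1) and some experiment of amplitude at most $R$ make (Q) feasible if and only if
$$\varepsilon\le\frac{R}{R+\Lambda(\mathcal S)} .$$

(b) The same holds for (P) with the bound
$$\varepsilon\le\frac{R}{R+n}.$$

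Here "only if" holds for every $m$. The "if" parts are for $m=n$, and hold with the plant $x^+=u+d$, with $D_0=0$ and with $\Theta$ of full row rank.

*Proof.* *Necessity in (a).* Write $X_0=RVH$, where the columns of $H$ are nonnegative and sum to one. Then $V(RHG)=I_n$ and $\|HGs\|_1\le\|Gs\|_1$. By (5),
$$\max_{s\in\operatorname{vert}\mathcal S}\|Gs\|_1\ge\Lambda(\mathcal S)/R. \tag{9}$$
Lemma 1 gives $\varepsilon(1+\Lambda(\mathcal S)/R)\le1$.

*Necessity in (b).* Each column of $X_0$ lies in $R\mathcal S$, so
$$n=\operatorname{tr}(GX_0)\le\sum_{t=0}^{T-1}\|Gx(t)\|_\infty\le RT\max_{s\in\operatorname{vert}\mathcal S}\|Gs\|_\infty .$$
Lemma 1 gives $\varepsilon(1+n/R)\le1$.

*Sufficiency in (a).* With $x^+=u$, any state sequence can be produced, and $X_1=U_0$. Let $v_1,\dots,v_M$ be the vertices of $\mathcal S$. The *vertex experiment* is the state sequence
$$0,\ Rv_1,\ 0,\ Rv_2,\ \dots,\ 0,\ Rv_M,\ 0 .$$
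Take a minimizer in (5). Place its $j$-th row, divided by $R$, in the row of $G$ that corresponds to the state $Rv_j$. Set the other rows to zero.

Then $X_0G=I_n$ and $\|Gs\|_1\le\Lambda(\mathcal S)/R$ on $\mathcal S$. Also $X_1G=U_0G=0$, because each $Rv_j$ is followed by $0$. Hence (2) and (7) hold. The columns $(Rv_j,0)$ and $(0,Rv_j)$ of $\Theta$ span $\mathbb R^{2n}$.

*Sufficiency in (b).* Choose $a_1,\dots,a_n\in\mathcal S$ maximizing $|\det[a_1\cdots a_n]|$, and let $b_1,\dots,b_n$ be the dual basis. By Cramer's rule, $|b_i^\top s|\le1$ on $\mathcal S$; this is Auerbach's construction.

Follow an Euler tour of the complete directed graph, with loops, on the $2n$ states $\pm Ra_i$. Then $T=4n^2$, and each ordered pair of these states occurs exactly once as $(x(t),x(t+1))$. In particular, $\Theta$ has full row rank. When $x(t)=\pm Ra_i$, let the corresponding row of $G$ be $\pm b_i^\top/(4nR)$.

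Each state occurs $2n$ times in $X_0$, so $X_0G=\sum_ia_ib_i^\top=I_n$. The successors of each state sum to zero, so $X_1G=U_0G=0$. Finally, $T\|Gs\|_\infty\le n/R$ on $\mathcal S$. Hence (2) and (8) hold. ∎

By Fact 1, passing from (P) to (Q) replaces $n$ by at most $\sqrt n$. For a set with few facets, little more is possible.

**Corollary 1.** $\Lambda(\mathcal S)\ge\sqrt{n/(\pi\ln n_s)}$. Hence, for any system and any experiment of amplitude at most $R$, feasibility of (Q) implies $\varepsilon\le R\sqrt{\pi\ln(n_s)/n}$.

*Proof.* We use a standard Gaussian averaging, in the coordinates of Fact 2. Let $g_j^\top$ be the rows of a minimizer $G$ in (5). By (6),
$$n=\sum_jg_j^\top v_j\le\sum_j\|g_j\|_2=\sqrt{\pi/2}\;\mathbb E\|G\gamma\|_1\le\Lambda(\mathcal S)\sqrt{\pi n\ln n_s}.$$
The second claim follows from Theorem 1. ∎

**Remark 1.** Up to a factor 3, the level in (a) is reached for every realized disturbance. Apply the inputs of the vertex experiment to $x^+=u+d$ from $x(0)=0$. The amplitude is at most $R+\varepsilon$, and $X_0$ changes by some $D'\in\mathcal D^T$.

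Suppose $\varepsilon\le R/(R+3\Lambda(\mathcal S))$, so that $\eta:=\varepsilon\Lambda(\mathcal S)/R\le(1-\varepsilon)/3$. With $G$ as in the proof, $D'G$ has induced norm at most $\eta$. Then $G':=G(I_n+D'G)^{-1}$ satisfies (2), $X_1G'=D_0G'$, and $\varepsilon\|G's\|_1\le\eta/(1-\eta)$ on $\mathcal S$. Condition (7) follows from $\varepsilon+2\eta/(1-\eta)\le\varepsilon+3\eta\le1$.

**Remark 2.** Necessity in (a) extends to nonsymmetric polyhedral C-sets. Taking difference sets in (3) gives $(1+\|Gs\|_1)(\mathcal D-\mathcal D)\subseteq\mathcal S-\mathcal S$. The bound therefore holds with $\Lambda(\operatorname{conv}(\mathcal S\cup-\mathcal S))$, and with $\varepsilon$ the least number such that $\mathcal D-\mathcal D\subseteq\varepsilon(\mathcal S-\mathcal S)$.

### 3.1 The cost of dropping consistency

The benchmark is the exact notion of Bisoffi et al. (2020).

**Definition 3.** A pair $(\hat A,\hat B)$ is *consistent for $\mathcal D$* if $X_1-[\hat B\ \ \hat A]\Theta\in\mathcal D^T$. A gain $K$ is *safe for $\mathcal D$* if $K\mathcal S\subseteq\mathcal U$ and $(\hat A+\hat BK)\mathcal S+\mathcal D\subseteq\mathcal S$ for all such pairs.

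Every gain obtained from (Q) is safe for $\mathcal D$. The next example shows that (Q) can fail although no information is missing.

**Proposition 1.** Let $\varepsilon<1$. For the plant $x^+=u+d$, there is an experiment with $T=8n$, amplitude at most 1 and a suitable $D_0\in\mathcal D^T$, for which only the true pair is consistent. The gain $K=0$ is then safe for $\mathcal D$, but (Q) is infeasible whenever $\varepsilon>1/(1+\Lambda(\mathcal S))$.

*Proof.* Fix $w\in\operatorname{vert}\mathcal D$. The vectors $z=(b,a+w)$ with $a,b\in(1-\varepsilon)\mathcal S$ fill a set with nonempty interior, so they include a basis of $\mathbb R^{2n}$. Start at the origin. For each basis vector and each sign, perform two steps, with $(u,d)=(a,w)$ and then $(u,d)=(b,\pm w)$. All states lie in $\mathcal S$, and the second step has $(u,x)=z$.

If $[B\ \ A]-\Delta$ is consistent, then $\pm w+\Delta z\in\mathcal D$. By symmetry, $w\pm\Delta z\in\mathcal D$. Since $w$ is a vertex, $\Delta z=0$, and hence $\Delta=0$. The last claim follows from Theorem 1. ∎

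Conversely, projection constants bound the loss for every experiment, with no condition on amplitude or rank.

**Theorem 2.** Suppose $D_0\in(\beta\mathcal D)^T$ with $\beta\in[0,1]$, and let
$$\mu:=\beta+(1+\beta)\Lambda_n .$$
Every gain that is safe for $\mu\mathcal D$ equals $U_0G$ for some solution $G$ of (Q) with the set $\mathcal D$. For each $n$, the claim fails if $\mu$ is replaced by a positive number below $\Lambda_n$. In particular, $\mu$ is optimal for $\beta=0$.

*Proof.* Let $K$ be safe for $\mu\mathcal D$. Put $F:=A+BK$ and $z(s):=(Ks,s)$.

Each $z(s)$ lies in the range of $\Theta$. Otherwise, some $f$ has $f^\top\Theta=0$ and $f^\top z(s)\ne0$ for an $s\in\mathcal S$. All matrices $[B\ \ A]+yf^\top$ would then be consistent, and their successors of $s$ would be unbounded.

We may therefore define a polyhedral norm by
$$\nu(s):=\min\{\|g\|_1:\Theta g=z(s)\}=\max\{f^\top z(s):\|\Theta^\top f\|_\infty\le1\},$$
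where the equality is linear programming duality. Let $s\in\mathcal S$, let $f$ attain the maximum, and let $w\in\mathcal D$. The matrix $[B\ \ A]+(\mu-\beta)wf^\top$ is consistent for $\mu\mathcal D$. Safety, applied with the disturbance $\mu w$, gives
$$Fs+\big(\mu+(\mu-\beta)\nu(s)\big)\mathcal D\subseteq\mathcal S. \tag{10}$$

Let $V'$ collect the vertices of the unit ball of $\nu$. By Definition 2, there is $G'$ with $V'G'=I_n$ and $\|G's\|_1\le\Lambda_n\nu(s)$ for all $s$. For each column $v$ of $V'$, choose $g$ with $\Theta g=z(v)$ and $\|g\|_1=1$, and collect these vectors in $H$. Then $G:=HG'$ satisfies
$$U_0G=K,\qquad X_0G=I_n,\qquad\|Gs\|_1\le\Lambda_n\nu(s).$$
Since $X_1Gs=Fs+D_0Gs$,
$$X_1Gs+(1+\|Gs\|_1)\mathcal D\subseteq Fs+\big(1+(1+\beta)\Lambda_n\nu(s)\big)\mathcal D .$$
By (10) and $\mu\ge1$, this set lies in $\mathcal S$. Thus (7) holds.

Now let $0<\mu'<\Lambda_n$. Choose $\mathcal S$ with $\Lambda(\mathcal S)>\mu'$, and then $R>0$ with $R+\Lambda(\mathcal S)>\mu'(R+1)$. Use the vertex experiment, and let $\mathcal D=\varepsilon\mathcal S$ with $\varepsilon=R/(\mu'(R+1))$. By Theorem 1, (Q) is infeasible.

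On the other hand, the transitions from $Rv_j$ to $0$ force $\hat A\mathcal S\subseteq(\mu'\varepsilon/R)\mathcal S$ for every pair consistent for $\mu'\mathcal D$. Since $\mu'\varepsilon/R+\mu'\varepsilon=1$, the gain $K=0$ is safe for $\mu'\mathcal D$. ∎

**Remark 3.** The growth with $n$ does not occur under an energy bound $DD^\top\preceq\alpha^2I_n$. Let $\Theta$ have full row rank, and take $Gs=\Theta^\dagger z(s)$ and $\Pi=\Theta^\dagger\Theta$. Then $(X_1-D)G$ is the closed loop of the model $(X_1-D)\Theta^\dagger$. The residual of this model is $D_0(I-\Pi)+D\Pi$, which satisfies the energy bound with $\sqrt2\,\alpha$.

### 3.2 Robust stability

One might hope to avoid the limit by changing $\mathcal S$, or by asking only for stability. The next result involves no state set or Lyapunov function. Its proof uses the conformal mapping idea from the gain margin problem (Tannenbaum, 1980).

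**Proposition 2.** Suppose the measured states lie in $r\mathcal D$. If $X_0G=I_n$ and $(X_1-D)G$ is Schur for all $D\in\mathcal D^T$, then $r>\Lambda(\mathcal D)/2$. For every $r>\Lambda(\mathcal D)$, some system and experiment admit such a $G$.

*Proof.* Applying (9) to $\mathcal D$ gives $w\in\mathcal D$ with $\|Gw\|_1\ge\Lambda(\mathcal D)/r$. Let $\sigma:=\operatorname{sign}(Gw)$ and $F:=X_1G$, which is Schur. Define
$$h(\zeta):=\zeta\,\sigma^\top G(I_n-\zeta F)^{-1}w .$$
For $t\in[-1,1]$, the matrix $-tw\sigma^\top$ belongs to $\mathcal D^T$. Hence, for $|\zeta|\le1$,
$$0\ne\det\big(I_n-\zeta(F+tw\sigma^\top G)\big)=\det(I_n-\zeta F)\,(1-th(\zeta)).$$

So $h$ maps the closed unit disc into $\Omega:=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. By compactness, it also maps a slightly larger disc into $\Omega$. The function $2\zeta/(1+\zeta^2)$ maps the open unit disc conformally onto $\Omega$, and $h(0)=0$. Schwarz's lemma gives $\|Gw\|_1=h'(0)<2$, which proves the first claim.

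For the second, use the vertex experiment with $\mathcal D$ and $r$ in place of $\mathcal S$ and $R$. Then $X_1G=0$ and $DG\mathcal D\subseteq(\Lambda(\mathcal D)/r)\mathcal D$ for all $D\in\mathcal D^T$. ∎

## 4. PIECEWISE AND NONLINEAR PARAMETRIZATIONS

Program (Q) represents each vertex $s$ by the combination $Gs$ of the samples. We now allow this combination to depend nonlinearly on $s$.

**Definition 4.** A *vertex certificate* is a family of vectors $g_s\in\mathbb R^T$, $s\in\operatorname{vert}\mathcal S$, such that
$$X_0g_s=s,\qquad U_0g_s\in\mathcal U,\qquad X_1g_s+(1+\|g_s\|_1)\mathcal D\subseteq\mathcal S .$$
It has *type $(N,p)$* if the vectors lie in a union of $N$ linear subspaces of dimension at most $p$.

Since $As+BU_0g_s=(X_1-D_0)g_s$, interpolating the inputs $U_0g_s$ as in Gutman and Cwikel (1986) makes $\mathcal S$ robustly invariant. The type covers several designs:

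- Program (Q) gives type $(1,n)$.
- Letting each vertex choose among $N$ matrices gives type $(N,n)$.
- A piecewise polynomial map with $N$ pieces of degree $q$ gives type $(N,(n+1)^q)$.

With no restriction on the type, the vertex experiment certifies the level $R/(R+1)$, using one sample per vertex. This level does not decay with $n$. For a box and $p=n$, the next theorem shows that reaching it takes $2^{n-o(n)}$ pieces.

We need two known results.

**Fact 3.** Let $L\subseteq\mathbb R^T$ be a subspace of dimension $p\ge1$, and let $\mathcal B:=\{g\in L:\|g\|_1\le1\}$.

(i) (Talagrand, 1990.) There is a linear map $J:L\to\mathbb R^q$ with $q\le Cp\ln(2p)$ and $\|g\|_1\le\|Jg\|_1\le2\|g\|_1$ on $L$.

(ii) (Ball, 1991.) There is a centered ellipsoid $\mathcal E\subseteq\mathcal B$ with $\operatorname{vol}\mathcal B\le(2e/\pi)^{p/2}\operatorname{vol}\mathcal E$.

**Fact 4** (Sauer, 1972). If $\mathcal A\subseteq\{-1,1\}^n$ has more than $\sum_{i<r}\binom ni$ elements, then its projection on some $r$ coordinates is all of $\{-1,1\}^r$.

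**Theorem 3.** Let $n,p\ge2$. Suppose that an experiment of amplitude at most $R$, on any system (1), admits a vertex certificate of type $(N,p)$.

(a) If $\ln N\le n/(128\ln n_s)$, then $\varepsilon\le CR\ln(n_s)\sqrt{\ln(p)/n}$.

(b) If $\mathcal S=[-1,1]^n$ and $N\le2^{n-k}$ with $k>0$, then $\varepsilon\le CR\sqrt{\ln(n)\ln(p)/k}$.

(c) If $\mathcal S=[-1,1]^n$, $p\le2n$ and $N\le2^{(1-\delta)n}$ with $\delta\in(0,1)$, then $\varepsilon\le C_\delta R/\sqrt n$, where $C_\delta$ depends only on $\delta$.

Conversely, let $\mathcal S=[-1,1]^n$, let $1\le k<n$ be an integer, and let $\varepsilon\le R/(R+\sqrt{k+1})$. Then the vertex experiment admits a certificate of type $(2^{n-k},k+1)$.

*Proof.* Let $\rho:=R\max_s\|g_s\|_1$. Lemma 1 gives $\varepsilon\le R/\rho$, so it suffices to bound $\rho$ from below. Note that $\rho\ge\|X_0g_s\|_{\mathcal S}=1$.

*Counting the vertices served by one subspace.* Let $\mathcal V$ be a set of vertices with pairwise distances greater than $1/2$ in $\|\cdot\|_{\mathcal S}$. We claim that
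$$\ln(|\mathcal V|/N)\le C\rho^2\ln(n_s)\ln(p). \tag{11}$$

Let $L$ be one of the $N$ subspaces, with $J$ and $q$ as in Fact 3(i). For $g\in L$ and every $i$, we have $|\mathrm S^{(i)}X_0g|\le R\|Jg\|_1$. By the Hahn–Banach theorem, there is $Y\in[-1,1]^{n_s\times q}$ with $\mathrm SX_0g=RYJg$ on $L$. This removes the dependence on $T$: if $g_s\in L$, then $\mathrm Ss$ is a convex combination of the $2q$ columns of $2\rho[Y\ \ {-Y}]$.

We now use Maurey's sampling argument (see Carl, 1985). Draw $\ell$ columns independently with the weights of that combination, and average them. By Hoeffding's inequality, a given entry of the average differs from that of $\mathrm Ss$ by more than $1/4$ with probability at most $2\exp(-\ell/(128\rho^2))$. Take $\ell=\lceil128\rho^2\ln(4n_s)\rceil$. By the union bound, some average is within $1/4$ of $\mathrm Ss$ in every entry.

There are at most $(2q)^\ell$ averages, and none serves two elements of $\mathcal V$. Hence at most $(2q)^\ell$ elements of $\mathcal V$ have $g_s\in L$. Summing over the subspaces proves (11).

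*Part (b).* Apply (11) with $\mathcal V=\{-1,1\}^n$ and $n_s=2n$.

*Part (a).* Take $\mathcal V$ maximal. We bound its size by the argument of Figiel et al. (1977). Every vertex is within $1/2$ of $\mathcal V$, so $\max_{s\in\mathcal S}f^\top s\le2\max_{v\in\mathcal V}f^\top v$ for every $f$.

Use the coordinates of Fact 2. We have $\|\gamma\|_2^2\le\|\gamma\|_{\mathcal S}\max_{s\in\mathcal S}\gamma^\top s$ and $\mathbb E\|\gamma\|_2\ge\mathbb E\|\gamma\|_1/\sqrt n\ge\sqrt{n/2}$. The Cauchy–Schwarz inequality and (6) give
$$\frac n2\le\mathbb E\|\gamma\|_{\mathcal S}\;\mathbb E\max_{s\in\mathcal S}\gamma^\top s\le\sqrt{2n\ln n_s}\cdot2\sqrt{2\ln|\mathcal V|}.$$
Thus $\ln|\mathcal V|\ge n/(64\ln n_s)$, and $\ln(|\mathcal V|/N)\ge n/(128\ln n_s)$. Now apply (11).

*Part (c).* Some subspace $L$ contains $g_s$ for at least $2^{\delta n}$ vertices. Fix $\theta\in(0,1/2)$ with binary entropy less than $\delta$, so that $\sum_{i\le\theta n}\binom ni<2^{\delta n}$. By Fact 4, these vertices take all sign patterns on some $r>\theta n$ coordinates.

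Let $W$ consist of the corresponding rows of $X_0/R$, and let $\mathcal B$ and $\mathcal E$ be as in Fact 3. The entries of $W$ lie in $[-1,1]$, and each sign pattern equals $RWg_s$ for some $g_s\in L$. Therefore
$$W\mathcal B\subseteq[-1,1]^r\subseteq\rho\,W\mathcal B .$$

A maximal packing by translates of $\mathcal E/2$ centered in $\mathcal B$ yields a covering of $\mathcal B$ by translates of $\mathcal E$. Their number is at most
$$\frac{\operatorname{vol}(\frac32\mathcal B)}{\operatorname{vol}(\frac12\mathcal E)}\le\big(3\sqrt{2e/\pi}\big)^{\dim L}\le4^{2n}.$$
The ellipsoid $W\mathcal E$ lies in $[-1,1]^r$. By Hadamard's inequality, its volume is at most $\operatorname{vol}\mathbb B^r\le(2\pi e/r)^{r/2}$. Hence
$$2^r\le\rho^r\operatorname{vol}(W\mathcal B)\le\rho^r\,4^{2n}(2\pi e/r)^{r/2}.$$
This gives $\rho\ge2\cdot16^{-1/\theta}\sqrt{\theta n/(2\pi e)}$, as required.

*Converse.* Fix $a\in\{-1,1\}^{n-k}$. The map $(t,y)\mapsto(ta,y)$ identifies $[-1,1]^{k+1}$ with a section of $\mathcal S$, and it sends vertices to vertices. Apply the construction of Theorem 1(a) to this section, using only the samples taken at its vertices.

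For the vertices $s=(a,y)$, this yields vectors $g_s$ in a subspace of dimension $k+1$, with $X_0g_s=s$ and $U_0g_s=X_1g_s=0$. By Fact 1, $\|g_s\|_1\le\sqrt{k+1}/R$, so Lemma 1 gives the inclusion in Definition 4. The $2^{n-k}$ choices of $a$ cover all vertices. ∎

**Remark 4.** Take a box and $R=1$. With $2^{n-k}$ linear pieces, the best level is $k^{-1/2}$ up to a factor $O(\ln n)$. In particular, certifying the level $\varepsilon$ requires $N\ge2^{\,n-C\ln^2(n)/\varepsilon^2}$. A single polynomial parametrization needs degree at least $\varepsilon^2n/(C\ln^2n)$.

## 5. NUMERICAL EXAMPLE

For a box, $\Lambda$ has a closed form (Grünbaum, 1960), which we verify. Let $s$ be uniform on $\{-1,1\}^n$, and put $\kappa_n:=\mathbb E|\mathbf 1^\top s|\sim\sqrt{2n/\pi}$. The choice $G=2^{-n}V^\top$ in (5) has value $\kappa_n$. Conversely, $\mathbb E[\operatorname{sign}(v^\top s)s]=\kappa_nv/n$ for each vertex $v$. So any $G$ with rows $g_j^\top$ and $VG=I_n$ satisfies
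$$\mathbb E\|Gs\|_1\ge\frac{\kappa_n}{n}\sum_jg_j^\top v_j=\kappa_n .$$
Thus $\Lambda([-1,1]^n)=\kappa_n$.

The state set in the example of Bisoffi et al. (2019) is a symmetric parallelogram, so it has $\Lambda=\kappa_2=1$. The regular hexagon has $\Lambda=4/3$, the largest value in the plane (Chalmers and Lewicki, 2010). For $R=1$, Theorem 1 gives the following limits.

| State set | $\Lambda$ | Limit of (P) | Limit of (Q) |
|---|---|---|---|
| Parallelogram | 1 | 1/3 | 1/2 |
| Regular hexagon | 4/3 | 1/3 | 3/7 |
| Box, $n=3$ | 3/2 | 1/4 | 2/5 |
| Box, $n=10$ | 2.461 | 0.091 | 0.289 |
| Box, $n=100$ | 7.959 | 0.0099 | 0.112 |

The theorem also says how far an experiment must leave the state set. For the last box and $\varepsilon=1/4$, program (P) needs $R\ge100/3$ and program (Q) needs $R>2.65$, whatever the plant and the number of samples. At the same level, the experiment of Proposition 1 stays in the box and determines its plant from 800 samples.

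## 6. CONCLUSIONS

For symmetric polytopes and experiments of amplitude at most $R$, the robust design of Bisoffi et al. (2019) can be improved from the limit $R/(R+n)$ to $R/(R+\Lambda(\mathcal S))$ while remaining a linear program. No design that uses one right inverse and guards against all pointwise bounded disturbance sequences can go further. For a box, $2^{(1-\delta)n}$ right inverses gain only a factor that depends on $\delta$.

These limits do not apply to designs that retain consistency with the data, and a particular plant may tolerate less than they allow. We have not determined the optimal factor in Theorem 2 for $\beta>0$, the optimal constant in Proposition 2, or the exact logarithmic factors in Theorem 3.
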